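# PRALINE: How Many Gradients Must Be Checked to Certify Private Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) can be certified by proving that a private algorithm was executed correctly. Recent protocols make the noise cheap to certify, which leaves the gradients to which the noise is added. We ask how many of these gradients must be checked when the party computing them is malicious. We work over the reals, with black-box access to normalized losses on $\mathbb R^d$, $\varepsilon\le1$, and a prover that may abort.

We introduce PRALINE, a family of protocols that check a random subset of the gradients and still give the guarantee of a fully checked execution, up to an additive error $\delta$. Given enough records, accuracy $\alpha$ is certified with $\widetilde O(\sqrt d/\alpha)$ checks for convex losses and $\widetilde O(\sqrt d/\alpha^2)$ checks for stationary points of smooth nonconvex losses.

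We also prove lower bounds that hold for every training algorithm and every protocol. Up to logarithmic factors, the convex bound is optimal for $n$ records when $\delta\le1/n^2$, and the nonconvex bound is optimal when $\log(1/\alpha)\lesssim d\le\alpha^{-2}$. For $d\ge\alpha^{-2}$, nonconvex certification needs $\widetilde\Omega(\alpha^{-3})$ checks in the worst case. Up to a logarithm, this many gradients suffice to train a non-private model from scratch with no prover.

## 1 Introduction

Differential privacy [DMNS06] is a property of the process that produced a model, so it cannot be read off the model itself. Certified DP [NFPH15, BC23, BGKW24] therefore asks the trainer to prove to a regulator that the process was followed. For training, this involves two things: the noise and the gradients.

NOISETTE, by Pang et al. [PGL+], makes the first part efficient. It certifies the noise for a training round with about a million parameters in a few minutes. In its federated application, the gradients come from clients who are assumed honest. When the server computes them, they need certification too, since forged gradients can steer a model however well the noise was sampled [GQF+26]. This raises two issues.

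- *Cost.* Confidential-DPproof [STC+24] proves every gradient of DP-SGD. For convex losses, Bell et al. [BTF+25] make verification cheaper than training, but still verify a number of gradients linear in the dataset size.
- *Unknown limits.* A prover can convince a verifier that a model is $\alpha$-stationary with $\widetilde O(1/\alpha)$ checks, however long training took (§ 4.1). We know of no earlier result that rules out an equally cheap certificate of privacy.

### 1.1 Contributions

We give protocols and lower bounds for this cost. Table 1 summarizes them. Where the bounds match, certification costs the *privacy term* of the known training cost at $\varepsilon=1$. An untrusted prover can take over the statistical part of training, but not the part due to privacy.

| Task | Non-private training | Private training | Certification: upper bound | Certification: lower bound |
|---|---|---|---|---|
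| Convex | $O(\alpha^{-2})$ | $\widetilde O\big(\alpha^{-2}+\frac{\sqrt d}{\varepsilon\alpha}\big)$, smooth losses [FKT20] | $O\big(\frac{\sqrt{d\log(1/\delta)}}{\alpha}\big)$ | $\Omega\big(\frac{\sqrt d}{\alpha\log^2n}\big)$ |
| Nonconvex | $O(\alpha^{-3})$ [FLLZ18] | $\widetilde O\big(\alpha^{-3}+\frac{\sqrt d}{\varepsilon\alpha^2}\big)$ [ABG+23] | $\widetilde O\big(\frac{\sqrt d}{\alpha^2}\big)$ | $\Omega\big(\frac{\min\{\sqrt d,\,1/\alpha\}}{\alpha^2\log(1/\alpha)}\big)$ |

Table 1: Numbers of per-record gradient evaluations. The last two columns are Theorems 2–5, which give the conditions on $n,d,\varepsilon,\delta$.

**Spot Checks with Full Soundness.** Spot checks miss small deviations with high probability. We show that Gaussian noise compensates for this: what a deviation gains in shifting the output, it loses in the chance of being caught. The resulting soundness error does not grow with the number of rounds (Theorem 1).

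**Certification below the Cost of Training.** For convex learning at the optimal private rate, $O(\min\{\sqrt{nd\log(1/\delta)},\,\varepsilon n\})$ checks suffice (Theorem 2). This is sublinear in $n$ whenever $d\log(1/\delta)=o(n)$. For nonconvex losses, $\widetilde O(\sqrt d/\alpha^2)$ checks suffice (Theorem 3).

**Lower Bounds for All Protocols.** Our main result is the nonconvex lower bound (Theorem 4). It allows unlimited interaction and computation, private coins, and any training algorithm. We also prove a nearly matching convex lower bound (Theorem 5). Both are worst-case black-box bounds, and do not rule out savings that exploit a particular architecture.

## 2 Background

**Notation.** Norms are Euclidean. We write $\mathbb B$ for the unit ball and $\Pi$ for the projection onto it. The notation $\widetilde O,\widetilde\Omega$ hides logarithms of $n$, $1/\alpha$ and $1/\delta$. Throughout, $\varepsilon,\alpha\in(0,1]$ and $\delta\in(0,1/2]$.

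**Differential Privacy.** Two datasets are *neighbors* if they differ in at most one record.

**Definition 1** (DP). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.*

Suppose that adaptive round $t$ adds $\mathcal N(0,\sigma_t^2I)$ to a query of sensitivity $\Delta_t$, and that $\sum_t(\Delta_t/\sigma_t)^2\le\mu^2$. Then the composition is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP for every $\delta$ [BS16].

**Learning Tasks.** We identify a record with its differentiable loss $f:\mathbb R^d\to\mathbb R$. A dataset is $X=(f_1,\dots,f_n)$, and $F=\frac1n\sum_if_i$.

- The class $\mathcal F_{\sf cvx}$ contains the convex 1-Lipschitz losses. A model $w$ is *$\alpha$-accurate* if $w\in\mathbb B$ and $F(w)\le\min_{\mathbb B}F+\alpha$.
- The class $\mathcal F_{\sf nc}$ contains the 1-Lipschitz losses with 1-Lipschitz gradient and $f(0)-\inf f\le1$. A model $w$ is *$\alpha$-accurate* if $\|\nabla F(w)\|\le\alpha$.

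## 3 Overview

Consider a hospital that trains a model on committed patient records and publishes it only with a regulator's approval. The hospital can compute gradients cheaply, but proving one correct is expensive. We want to minimize the number that it must prove.

**Threat Model.** A prover $\mathcal P$ knows $X$ and interacts with a randomized verifier $\mathcal V$. The verifier learns about $X$ directly only through *checks*: a check $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. At the end, $\mathcal V$ publishes a model or rejects. The verifier stands for all computation whose correctness is enforced. This may be an enclave, or a statement proved in zero knowledge about committed values, with noise from a certified sampler. Its internal values are not published.

Let $\langle\mathcal P^*,\mathcal V^X\rangle$ be the output with prover $\mathcal P^*$, and let $\mathcal M(X)$ be the output with the honest prover.

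**Definition 2** (Certification). *A protocol is an $(\varepsilon,\delta)$-certification for $\mathcal F$ if, for all neighbors $X,X'\in\mathcal F^n$, all provers $\mathcal P^*$, and all measurable $S\subseteq\mathbb R^d$,*
$$\Pr[\langle\mathcal P^*,\mathcal V^X\rangle\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta.\tag{1}$$
*It is $\alpha$-accurate if, for every $X$, $\mathcal M(X)$ is $\alpha$-accurate with probability at least $2/3$. Its cost is the maximum number of checks in an honest run.*

Only accepted outputs appear in (1), because a prover who knows the data can always abort depending on it. A complete proof of a DP algorithm with jointly generated coins satisfies (1). Some such condition is also necessary: if the output is DP under every data-dependent prover strategy, then playing $\mathcal P^*$ on $X$ and honestly on $X'\ne X$ gives (1).

A simple case shows why partial checking can suffice. Let the prover supply a copy of the data, let $\mathcal V$ verify each record with probability $1-e^{-\varepsilon}$, and let $\mathcal V$ run an $(\varepsilon,0)$-DP mechanism on the copy. Altering $s$ records multiplies the probability of any output by at most $e^{\varepsilon s}$, and escapes detection with probability $e^{-\varepsilon s}$. The two factors cancel.

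## 4 Certifying Gaussian Programs by Spot Checks

We now extend this cancellation to adaptive sequences of Gaussian mechanisms and apply it to convex training.

### 4.1 Checking a Mean

Let $b_1,\dots,b_n$ be vectors of norm at most $C$ that $\mathcal V$ can compute using checks, and let $\bar b$ be their mean. Figure 1 is the standard sum-tree test (see [EKR04, CPS06]).

> **Protocol $\Pi_{\sf mean}(v,C,k)$**
>
> Reject if $\|v\|>C$. Perform $k$ walks in sequence, each starting from $I=[n]$ with claim $v$:
> 1. If $I=\{i\}$, reject unless the claim equals $b_i$, and end the walk.
> 2. Otherwise split $I$ into two nearly equal halves. $\mathcal P$ claims a mean for each. Reject unless both have norm at most $C$ and their size-weighted average is the current claim.
> 3. Move to one half, chosen with probability proportional to its size, and repeat.

Figure 1: Testing the claim $\bar b=v$.

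**Lemma 1.** *Every prover passes $\Pi_{\sf mean}(v,C,k)$ with probability at most $\exp(-k\|v-\bar b\|/2C)$.*

Each walk uses one $b_i$ and $O(d\log n)$ arithmetic operations. In particular, $O(\log(1/\delta)/\alpha)$ checks distinguish an $\alpha/2$-stationary model from one that is not $\alpha$-stationary.

### 4.2 PRALINE-BASE Protocol Design

A *Gaussian program* $\mathcal M$ runs for a bounded number of rounds. Round $t$ computes a vector $h_t=h_t(X,Y_{<t})$ and sets $Y_t=h_t+\mathcal N(0,\sigma_t^2I)$. The decision to stop and the output depend only on the $Y_t$.

PRALINE-BASE with parameter $\kappa$ executes round $t$ as follows.

1. $\mathcal P$ announces $\hat h_t$.
2. $\mathcal V$ runs a test that the honest prover always passes. Conditioned on everything so far, any prover must pass with probability at most $\exp(-\kappa\|\hat h_t-h_t\|/\sigma_t)$.
3. If the test passes, $\mathcal V$ adds fresh $\mathcal N(0,\sigma_t^2I)$ noise to $\hat h_t$ to obtain $Y_t$, and shows it to $\mathcal P$.

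**Security Analysis.** The prover may deviate adaptively in every round and sees all past noise. We prove Lemma 1 and the following theorem in Appendix A.

**Theorem 1.** *For $\kappa\ge1$, every prover in PRALINE-BASE satisfies, for all $X$ and $S$,*
$$\Pr[\text{accept and output}\in S]\le\Pr[\mathcal M(X)\in S]+e^{-\kappa^2/2}.$$

Up to the last term, a cheating prover thus achieves only what it could achieve in a fully checked execution by looking at the output and aborting. From now on, $\kappa=\sqrt{2\ln(2/\delta)}$.

**Corollary 1.** *If $h_t$ has sensitivity $\Delta_t$ and $\sum_t(\Delta_t/\sigma_t)^2\le\varepsilon^2/4\kappa^2$, then PRALINE-BASE is an $(\varepsilon,\delta)$-certification.*

Indeed, $\mathcal M$ is then $(\varepsilon,\delta/2)$-DP by § 2, and $e^{-\kappa^2/2}=\delta/2$.

**Complexity Analysis.** For a noisy gradient step with batch size $B$ and noise multiplier $z$, Lemma 1 implements the test with $\lceil2\kappa B/z\rceil$ checks. This saves work only when $z>2\kappa$. Larger savings come from choosing the training algorithm for the purpose.

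### 4.3 PRALINE-CVX: Convex Training

We use phased regularization [FKT20], whose phases can be verified through their optimality conditions, as in [BTF+25]. Set
$$\lambda_j=8^j\alpha/48,\qquad\sigma_j=4^{-j}/\sqrt d,\qquad J=\lceil\log_4(6/\alpha)\rceil .$$

> **Protocol $\Pi_{\sf cvx}$**
>
> Set $w_0=0$. For $j=1,\dots,J$:
> 1. $\mathcal P$ sends $\hat h$ and $v$. Honestly, $\hat h=h_j:=\arg\min_{w\in\mathbb B}\{F(w)+\frac{\lambda_j}2\|w-w_{j-1}\|^2\}$ and $v=\nabla F(h_j)$.
> 2. $\mathcal V$ rejects unless $\hat h=\Pi(w_{j-1}-v/\lambda_j)$. It runs $\Pi_{\sf mean}(v,1,\lceil2\kappa/(\lambda_j\sigma_j)\rceil)$ on $b_i=\nabla f_i(\hat h)$.
> 3. $\mathcal V$ sets $Y_j=\hat h+\mathcal N(0,\sigma_j^2I)$ and $w_j=\Pi(Y_j)$.
>
> **Output:** $w_J$.

Figure 2: PRALINE-CVX.

**Theorem 2.** *If $n\ge111\kappa\sqrt d/(\varepsilon\alpha)$, then $\Pi_{\sf cvx}$ is an $\alpha$-accurate $(\varepsilon,\delta)$-certification for $\mathcal F_{\sf cvx}$ of cost $O(\kappa\sqrt d/\alpha)$. For i.i.d. records, its expected excess population risk is at most $\alpha/3+14/(n\alpha)$.*

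The proof is in Appendix B. Take $\alpha=\max\{n^{-1/2},111\kappa\sqrt d/(\varepsilon n)\}$, assuming that this is at most 1. The protocol then attains the optimal private rate of [BFTT19] with $O(\min\{\kappa\sqrt{nd},\varepsilon n\})$ checks.

## 5 Extension to Nonconvex Training

Without convexity, an optimality condition no longer determines the model, so we certify a whole trajectory. Gradient *differences* along the trajectory are short, which makes them cheap to check. We arrange them in a binary tree, following [FLLZ18, ABG+23]. Set
$$T=\lceil8/\alpha^2\rceil,\qquad\ell=\lceil\log_2T\rceil+1,\qquad\sigma=\frac{\alpha}{4\sqrt\ell\,(\sqrt d+\sqrt{2\ln3T})}.$$
For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $C_t=\min\{2,(t-t^-)\alpha/2\}$ and $C_0=1$.

> **Protocol $\Pi_{\sf nc}$**
>
> Set $w_0=0$. For $t=0,\dots,T-1$:
> 1. Let $b_i=\nabla f_i(w_t)-\nabla f_i(w_{t^-})$, or $b_i=\nabla f_i(w_0)$ if $t=0$. $\mathcal P$ claims their mean $\hat h_t$.
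> 2. $\mathcal V$ runs $\Pi_{\sf mean}(\hat h_t,C_t,\lceil2\kappa C_t/\sigma\rceil)$.
> 3. $\mathcal V$ sets $Y_t=\hat h_t+\mathcal N(0,\sigma^2I)$ and $g_t=g_{t^-}+Y_t$, with $g_0=Y_0$.
> 4. If $\|g_t\|\le3\alpha/4$, output $w_t$. Otherwise set $w_{t+1}=w_t-\frac\alpha2g_t/\|g_t\|$.
>
> **Output:** $w_T$, if no round has stopped.

Figure 3: PRALINE-NC.

**Theorem 3.** *There is an absolute constant $C$ such that, if $n\ge C\kappa\sqrt{\ell(d+\ell)}/(\varepsilon\alpha^{3/2})$, then $\Pi_{\sf nc}$ is an $\alpha$-accurate $(\varepsilon,\delta)$-certification for $\mathcal F_{\sf nc}$ of cost $O(\kappa\ell^{3/2}\sqrt{d+\ell}/\alpha^2)$.*

We present the proof in Appendix C.

## 6 Lower Bounds

### 6.1 Forks

A prover who can choose among many accepted models can encode a record in its choice. To exploit this, we build one dataset that a cheap verifier confuses with each of several others. Say that a run on $X_j$ *agrees with* $X^*$ if all its checks have the same answers on both datasets.

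**Lemma 2.** *Fix an $(\varepsilon,\delta)$-certification for $\mathcal F$. Let $X^*,X_1,\dots,X_m\in\mathcal F^n$ and disjoint sets $S_1,\dots,S_m\subseteq\mathbb R^d$ have any joint distribution. Then*
$$\frac1m\sum_{j=1}^m\Pr[\text{the honest run on }X_j\text{ agrees with }X^*\text{ and outputs in }S_j]\le\frac{e^\varepsilon}m+\delta.$$

*Proof.* Condition on the datasets and sets. Let the true dataset be $X^*$, and let the prover act as the honest prover would on $X_j$. With the same coins, this execution coincides with the honest run on $X_j$ whenever that run agrees with $X^*$. By (1), the $j$-th probability is at most $e^\varepsilon\Pr[\mathcal M(X^*)\in S_j]+\delta$. Sum over $j$ and use disjointness. □

### 6.2 Nonconvex Losses

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le1$, $\delta\le1/4$, $\alpha\le c$, $d\ge C\ln(1/\alpha)$ and $n\ge\min\{\sqrt d,1/\alpha\}/\alpha$. Every $\alpha$-accurate $(\varepsilon,\delta)$-certification for $\mathcal F_{\sf nc}$ has cost at least*
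$$c\cdot\frac{\min\{\sqrt d,\,1/\alpha\}}{\alpha^2\ln(1/\alpha)}.$$

Lower bounds in optimization usually hide the solution. That cannot work here, because the prover may describe the entire loss to the verifier. We instead hide the existence of *other* solutions.

The hard loss has a valley with $\Theta(1/\alpha)$ stages, and all its stationary points lie at the far end. Each stage has $L\approx\min\{d,\alpha^{-2}\}$ orthonormal *keys*, each held by about an $\alpha/\sqrt L$ fraction of the records. A point correlated with many keys opens a *gate*, which reveals the direction of the next stage.

To fork the valley at a random stage, we give each branch $O(\log(1/\alpha))$ keys of its own and share the rest. A point that opens the gate almost surely uses some of the unshared keys. As in traitor tracing [CFN94], these identify the branch that the verifier was told about, and the gate shows only that branch. The verifier notices the fork only by checking a holder of another branch's key. This takes $\widetilde\Omega(\sqrt L/\alpha)$ checks at a typical stage. Appendix D realizes this plan with smooth functions, reusing the same coordinates across stages to obtain the tight dependence on $d$.

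### 6.3 Convex Losses

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le1$, $\alpha\le c$, $d\ge C$ and $n\ge\sqrt d/\alpha$. Every $\alpha$-accurate $(\varepsilon,\delta)$-certification for $\mathcal F_{\sf cvx}$ has cost at least*

1. *$c\min\{\sqrt d,1/\alpha\}/\alpha$, if $\delta\le1/100$;*
2. *$c\sqrt d/(\alpha\ln^2n)$, if $\delta\le1/n^2$.*

Part 1 uses a fork with a single stage. Part 2 applies fingerprinting [BUV14, DSS+15] to records that are correlated along a tree. Soundness limits the output's correlation with each unchecked subtree, and privacy limits its correlation with each checked leaf. The proof is in Appendix E.

## 7 Related Work

**Certifying Differential Privacy.** Protocols for certified noise [NFPH15, BC23, BGKW24, PGL+] address step 3 of PRALINE-BASE, which we treat as ideal. The closest work on training is [STC+24] and [BTF+25]. The idea of choosing a private optimizer so that it is easy to verify comes from the latter. Ge et al. [GQF+26] study DP training with a trusted enclave and an untrusted GPU, a setting that our model captures.

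Spot checking usually yields covert security [AL10], under which cheating is only caught with some probability. Our verifier has the access pattern of an interactive proof of proximity [EKR04, RVW13]. The requirement that the prover cannot choose the answer is a distributional relative of pseudo-deterministic proofs [GGH18].

**Oracle Complexity of Optimization.** Carmon et al. [CDHS20] and Arjevani et al. [ACD+23] prove lower bounds for stationary points without a prover. We borrow their hidden random directions and soft projection, and the division of $\alpha^{-3}$ into $\alpha^{-1}$ stages. A valley inside a landscape that slopes back to its start comes from local search lower bounds [Ald83, HY17]. Menart and Nikolov [MN25] prove gradient lower bounds for private convex optimization, also without a prover. To our knowledge, the cancellation in Theorem 1, the forked gate, and the use of tree fingerprinting against a verifier are new.

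## 8 Conclusion

We determined, up to logarithmic factors and in the ranges of Theorems 2–5, how many black-box gradient checks are needed to certify private convex training, and private nonconvex training for $d\le\alpha^{-2}$. For larger $d$, the nonconvex cost lies between $\widetilde\Omega(\alpha^{-3})$ and $\widetilde O(\sqrt d/\alpha^2)$, and we have not closed this gap. We have not implemented the protocols or analyzed them under finite precision.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\bar b_I$ be the true mean over $I$. We show by induction that a walk at $I$, holding a claim $v$ of norm at most $C$, rejects with probability at least $\|v-\bar b_I\|/2C$. This quantity is at most 1, so the statement holds at leaves and whenever step 2 rejects. Otherwise, $v-\bar b_I$ is the weighted average of the errors of the two halves, and the triangle inequality completes the induction. The bound holds for each walk conditioned on the earlier ones. □

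**Lemma 3.** *Let $Z\sim\mathcal N(0,I)$, let $W$ take values in $[0,1]$, and let $\kappa\ge1$. For every vector $u$ of norm $s$,*
$$e^{-\kappa s}\,\mathbb EW(Z+u)\le\mathbb EW(Z)+(1-e^{-\kappa s})e^{-\kappa^2/2}.$$

*Proof.* Assume $s>0$. Let $\varphi$ be the density of $Z$, and let $G=\langle Z,u\rangle/s$. The difference $e^{-\kappa s}\mathbb EW(Z+u)-\mathbb EW(Z)$ is at most
$$\int\big(e^{-\kappa s}\varphi(z-u)-\varphi(z)\big)_+dz=e^{-\kappa s}\,\mathbb E\big(1-e^{-s(G+s/2-\kappa)}\big)_+.$$
We have $(1-e^{-sy})_+\le sy_+\le se^{\kappa y}/\kappa$. Hence the right side is at most $(s/\kappa)e^{-\kappa s/2}e^{-\kappa^2/2}$. Finally,
$$(s/\kappa)e^{-\kappa s/2}\le\kappa se^{-\kappa s/2}\le2e^{-\kappa s/2}\sinh(\kappa s/2)=1-e^{-\kappa s}.\qquad\square$$

*Proof of Theorem 1.* Let $\beta=e^{-\kappa^2/2}$. Let $W_t(Y_{<t})$ be the probability that the honest program, continued from $Y_{<t}$, outputs in $S$. We show by backward induction that, from any history not rejected before round $t$, the prover obtains an output in $S$ with probability at most $W_t+\beta$.

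This is clear once the program has stopped. Otherwise, condition on $\hat h_t$, and put $u=(\hat h_t-h_t)/\sigma_t$ and $s=\|u\|$. The noise is independent of the test. So the prover's probability is at most
$$e^{-\kappa s}\Big(\mathbb E\,W_{t+1}\big(Y_{<t},\,h_t+\sigma_t(Z+u)\big)+\beta\Big)\le W_t+(1-e^{-\kappa s})\beta+e^{-\kappa s}\beta=W_t+\beta,$$
by Lemma 3. □

## B Proof of Theorem 2

*Soundness.* Write $h=h_j$. The equation in step 2 and the optimality of $h$ give
$$\langle v+\lambda_j(\hat h-w_{j-1}),h-\hat h\rangle\ge0,\qquad\langle\nabla F(h)+\lambda_j(h-w_{j-1}),\hat h-h\rangle\ge0.$$
Adding these and using the monotonicity of $\nabla F$ yields $\lambda_j\|\hat h-h\|^2\le\langle\nabla F(\hat h)-v,\hat h-h\rangle$. Therefore
$$\|\hat h-h\|\le\|v-\nabla F(\hat h)\|/\lambda_j.\tag2$$
By Lemma 1, the prover passes with probability at most $\exp(-\kappa\|\hat h-h\|/\sigma_j)$. The honest prover always passes.

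*Privacy.* Applying (2) to the honest messages for a neighboring dataset gives sensitivity $\Delta_j=2/(n\lambda_j)$. Since $\lambda_j\sigma_j=2^j\alpha/(48\sqrt d)$,
$$\sum_j(\Delta_j/\sigma_j)^2\le\frac{96^2d}{3n^2\alpha^2}\le\frac{\varepsilon^2}{4\kappa^2}.$$
Corollary 1 applies. The cost is at most $96\kappa\sqrt d/\alpha+J$.

*Accuracy.* Let $h_0$ minimize $F$ on $\mathbb B$. Then $\mathbb E\|h_j-w_j\|^2\le16^{-j}$ for all $j\ge0$. By the definition of $h_j$, we have $F(h_j)\le F(h_{j-1})+\frac{\lambda_j}2\|h_{j-1}-w_{j-1}\|^2$. Summing gives
$$\mathbb EF(w_J)-F(h_0)\le4^{-J}+\sum_{j\ge0}\frac{\lambda_{j+1}}2\,16^{-j}\le\frac\alpha6+\frac\alpha6.$$
Markov's inequality gives accuracy $\alpha$ with probability at least $2/3$.

*Population risk.* Run the program on neighboring datasets with the same noise. The maps $\Pi$ and $w_{j-1}\mapsto h_j$ are nonexpansive, so the outputs differ by at most $\sum_j\Delta_j\le14/(n\alpha)$. As the losses are 1-Lipschitz, this bounds the expected gap between population and empirical risk [BE02]. The expected empirical minimum is at most the population minimum, and the claim follows. □

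## C Proof of Theorem 3

*Soundness and cost.* Every step has length $\alpha/2$, whatever the prover does, so $\|b_i\|\le C_t$. By Lemma 1, $\Pi_{\sf nc}$ is an instance of PRALINE-BASE. At most $T/2^j$ rounds have $t-t^-=2^j$. Hence
$$\sum_tC_t\le1+\frac{\alpha T\ell}2=O(\ell/\alpha),\qquad\sum_tC_t^2\le1+\sum_{j\ge0}\frac T{2^j}\min\Big\{4,\frac{4^j\alpha^2}4\Big\}=O(1/\alpha).$$
Each walk makes at most two checks. The cost is thus at most $2T+4\kappa\sum_tC_t/\sigma$, which is the stated bound.

*Privacy.* Round $t$ has sensitivity $2C_t/n$. The second sum above and the assumption on $n$ give the hypothesis of Corollary 1.

*Accuracy.* In an honest run, $g_t-\nabla F(w_t)$ is a sum of at most $\ell$ independent $\mathcal N(0,\sigma^2I)$ vectors. By Gaussian concentration and a union bound, with probability at least $2/3$ all these errors have norm at most $\alpha/4$. On this event, a stop in step 4 outputs an $\alpha$-accurate model.

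A round that does not stop has $\langle\nabla F(w_t),g_t/\|g_t\|\rangle>\alpha/2$. By smoothness, it decreases $F$ by more than $\alpha^2/4-\alpha^2/8=\alpha^2/8$. Since $F(0)-\inf F\le1$, this cannot happen $T$ times. □

## D Proof of Theorem 4

We use three facts.

- **(F1)** Fix $y\in\mathbb R^D$ with $\|y\|\le1$. A uniform unit vector $a$ satisfies $\Pr[\langle a,y\rangle\ge x]\le e^{-Dx^2/2}$ for $x>0$ [Bal97]. The projection $P$ onto a uniform $r$-dimensional subspace satisfies $\Pr[\|Py\|^2\ge6r/D]\le e^{-r}$ [DG03, Lemma 2.2].
- **(F2)** A hypergeometric variable with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ [Hoe63].
- **(F3)** If $\sum_{l\le L}x_l\ge\beta\sqrt L$ and $\sum_lx_l^2\le1$, then at least $\beta^2L/4$ of the $x_l$ are at least $\beta/(2\sqrt L)$. Indeed, these entries sum to at least $\beta\sqrt L/2$, and Cauchy–Schwarz applies.

### D.1 The hard datasets

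Fix a smooth nondecreasing function $\Gamma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $\gamma=1/(40\|\Gamma'\|_\infty)\le1/40$. For a small absolute constant $c_1$, set
$$\lambda=\frac{320\alpha}{\gamma^2},\quad T=\Big\lfloor\frac{c_1}\alpha\Big\rfloor,\quad L=\big\lfloor c_1^4\min\{d,\alpha^{-2}\}\big\rfloor,\quad h=\Big\lceil\frac{\alpha n}{c_1\sqrt L}\Big\rceil,$$
$$r=\lceil2^{11}\ln(1/\alpha)\rceil,\qquad\eta^2=\frac r{2^{15}L},\qquad d_0=\Big\lfloor\frac{d-1}8\Big\rfloor.$$
We fix $c_1$ first and then choose the theorem's constants $c,C$. The hypotheses then give
$$T\ge2,\qquad r\le L\le d_0/2^{20},\qquad Lh\le n/2,\qquad h\le\frac{2\alpha n}{c_1\sqrt L}.$$

Write a model as $w=(\tau,p_0,\dots,p_3,u_0,\dots,u_3)$, with $\tau\in\mathbb R$ and eight *registers* in $\mathbb R^{d_0}$. Any remaining coordinates are ignored. A random *world* consists of the following independent, uniformly distributed objects:

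- unit vectors $a_0,\dots,a_T\in\mathbb R^{d_0}$;
- for each $0\le k<T$, orthonormal *keys* $z_{k,1},\dots,z_{k,L}\in\mathbb R^{d_0}$;
- for each $0\le k<T$, disjoint *holder sets* $I_{k,1},\dots,I_{k,L}\subseteq[n]$ of size $h$.

Let $\theta_k=L^{-1/2}\sum_lz_{k,l}$, a unit vector, and let $\pi(x)=x/\sqrt{1+\|x\|^2}$. Define the *scores*
$$s_k=\langle\pi(p_{k\bmod4}),a_k\rangle,\qquad v_k=\langle\pi(u_{k\bmod4}),\theta_k\rangle,$$
which lie in $(-1,1)$. We use the following fixed functions.

- $G(s)=\Gamma(8s-1)$ rises from 0 to 1 on $[\frac18,\frac14]$, and $D(s)=\Gamma(4s-1)$ does so on $[\frac14,\frac12]$.
- $N(x)=\int_0^{\|x\|}\Gamma(y-2)\,dy$ and $U(\tau)=\int_0^\tau(2\Gamma(y)-1)\,dy$.
- $H(\tau)=\int_{-\infty}^\tau(\Gamma(y+1)-\Gamma(y-T+1))\,dy$. It is nondecreasing with values in $[0,T]$. Its slope is 1 on $[0,T-1]$ and 0 on $[T,\infty)$.
- $b_0=1-\Gamma(\tau)$, $b_T=\Gamma(\tau-T+1)$, and $b_k=\Gamma(\tau-k+1)-\Gamma(\tau-k)$ for $0<k<T$. These sum to 1. On $[k,k+1]$, only $b_k$ and $b_{k+1}$ have nonzero value or derivative.
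- $B_k=\Gamma(\tau-k+1)-\Gamma(\tau-k-1)$. It equals 1 on $[k,k+1]$ and vanishes outside $(k-1,k+2)$.

The landscape is
$$\Phi=-U(\tau)-\sum_{\text{registers }x}N(x)+2H(\tau)\sum_{k=0}^Tb_kD(s_k)+\gamma B_0s_0+\gamma\sum_{k=0}^{T-1}B_k\Lambda_k,\tag3$$
$$\Lambda_k=G(s_k)\big(2+v_k+\gamma D(v_k)s_{k+1}\big)+G(s_{k+1})(1+s_k).$$
We call $\gamma B_kG(s_k)v_k$ the *key term* of stage $k$, and $\gamma^2B_kG(s_k)D(v_k)s_{k+1}$ its *gate term*.

Let $\Phi_i$ be $\Phi$ with the factor $v_k$ in each key term replaced by
$$\frac n{h\sqrt L}\sum_{l=1}^L\mathbf 1[i\in I_{k,l}]\,\langle\pi(u_{k\bmod4}),z_{k,l}\rangle.\tag4$$
The gate terms are unchanged. The world's dataset is given by $f_i=-\lambda\Phi_i$. The average of (4) over $i$ is $v_k$, so $F=-\lambda\Phi$.

### D.2 Stationary points

The Jacobian of $\pi$ is $J(x)=(I-\pi(x)\pi(x)^\top)/\sqrt{1+\|x\|^2}$.

**Lemma 4.** *If $\|a\|=1$, $g\ge\gamma^2$ and $\langle\pi(x),a\rangle\le1/2$, then $\|gJ(x)a-\nabla N(x)\|\ge\gamma^2/160$.*

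*Proof.* If $\|x\|\le2$, then $\nabla N=0$ and the least eigenvalue of $J$ is at least $5^{-3/2}$, which suffices.

Otherwise let $\hat x=x/\|x\|$, $\rho=\|\pi(x)\|^2>4/5$ and $\omega=\langle a,\hat x\rangle$. The hypothesis gives $\omega\le3/5$. Then
$$\langle gJa-\nabla N,\,a-\hat x\rangle=(1-\omega)\Big(\frac{g(1+\rho\omega)}{\sqrt{1+\|x\|^2}}+\Gamma(\|x\|-2)\Big).$$
Here $1+\rho\omega\ge1-\rho=1/(1+\|x\|^2)$. So the second factor is at least $g/32$ if $\|x\|\le3$, and at least 1 otherwise. Divide by $\|a-\hat x\|\le2$. □

**Lemma 5.** *Every $\alpha$-accurate model has $s_T>1/2$.*

*Proof.* Such a model has $\|\nabla\Phi\|\le\gamma^2/320$. Since $0\le\Lambda_k\le6$, the last two summands of (3) contribute at most $19\gamma\|\Gamma'\|_\infty<1/2$ to $|\partial_\tau\Phi|$. Thus $\partial_\tau\Phi\ge1/2$ for $\tau\le0$, and $\partial_\tau\Phi\le-1/2$ for $\tau\ge T$. We may therefore assume $\tau\in[k,k+1]$ with $0\le k<T$.

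At this $\tau$, only the scores $s_{k-1},\dots,s_{k+2}$ and $v_{k-1},v_k,v_{k+1}$ can occur, and they use different registers. Treating the scores as independent variables, every term of (3) is nondecreasing in every $s_j$, where we keep each $\Lambda_j$ whole. By Lemma 4, a score whose partial derivative is at least $\gamma^2$ must exceed $1/2$. Since $B_k(\tau)=1$, we obtain three implications.

- If $s_k\ge1/4$, then $\partial\Phi/\partial v_k=\gamma(1+\gamma D'(v_k)s_{k+1})\ge\gamma/2$, so $v_k>1/2$. Then $\partial\Phi/\partial s_{k+1}\ge\gamma^2$, so $s_{k+1}>1/2$.
- If $s_{k+1}\ge1/4$, then $\partial\Phi/\partial s_k\ge\gamma$, so $s_k>1/2$.
- If $k=0$, then $\partial\Phi/\partial s_0\ge\gamma$, so $s_0>1/2$.

Hence either $s_k,s_{k+1}<1/4$ and $k\ge1$, or $s_k,s_{k+1}>1/2$. In the first case $D(s_k)=D(s_{k+1})=0$, so $\partial_\tau\Phi\le-1+1/2$, which is impossible.

In the second case $D(s_k)=D(s_{k+1})=1$, so $\partial_\tau\Phi\ge-1+2H'(\tau)-1/2$. This is at least $1/2$ unless $k=T-1$. Therefore $k=T-1$ and $s_T>1/2$. □

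### D.3 The fork

Choose a uniform stage $t\in\{0,\dots,T-1\}$ and a uniform $r$-subset $R\subseteq[L]$. The *common part* of a world consists of $a_0,\dots,a_t$, all keys and holder sets of stages $k<t$, and the pairs $(z_{t,l},I_{t,l})$ with $l\notin R$. The keys $z_{t,l}$ with $l\in R$ are *unshared*.

Sample a common part, and complete it independently to $m=12$ worlds with datasets $X_1,\dots,X_m$. Superscripts indicate the world. Each single world has the distribution of § D.1 and is independent of $(t,R)$.

After expanding (3) and (4), each term of $\Phi_i^{(j)}$ falls into one of four groups:

- (a) terms with a factor $G(s_k^{(j)})$ or $D(s_k^{(j)})$ for some $k>t$;
- (b) the parts of the stage-$t$ key term that come from unshared keys;
- (c) the stage-$t$ gate term;
- (d) all other terms, which depend only on the common part.

Let $P_j$ be the projection onto the span of the unshared keys of world $j$. Define
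$$y_j=\big(P_j\pi(u_{t\bmod4}),\,s_{t+1}^{(j)}\big),\qquad\chi_j=\Gamma\big(\|y_j\|^2/\eta^2-1\big).$$
Let $\Phi_i^*$ consist of group (d), taken once, plus the following for every $j$: groups (a) and (b) of world $j$, and group (c) of world $j$ multiplied by $\chi_j$. The dataset $X^*$ is given by $f_i^*=-\lambda\Phi_i^*$.

**Lemma 6.** *For small enough $c_1$, all records of $X_1,\dots,X_m$ and $X^*$ lie in $\mathcal F_{\sf nc}$.*

*Proof.* The constants in this proof do not depend on $c_1$. The first two derivatives of $\pi$, $N$ and $U$ have operator norm $O(1)$ in every dimension. Near any point, only $O(1)$ terms are nonzero. Apart from $U$, $N$ and the terms containing $\chi_j$, each term has value, gradient and Hessian $O(T+n/(h\sqrt L))=O(c_1/\alpha)$.

For the terms containing $\chi_j$, write $\chi_js_{t+1}^{(j)}=\eta\,\Psi(y_j/\eta)$. Here $\Psi(y)$ is the last coordinate of $y$ times $\Gamma(\|y\|^2-1)$. It is linear outside the ball of radius $\sqrt2$, so its gradient and Hessian are $O(1)$. These terms therefore have value and gradient $O(1)$, and Hessian $O(1/\eta)=O(\sqrt L)=O(c_1/\alpha)$.

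After multiplying by $\lambda=O(\alpha)$, every record has gradient and Hessian $O(c_1)$. Finally, $U\ge-1$, $N\ge0$ and $U(0)=N(0)=0$, so $f(0)-\inf f=O(c_1)$. □

### D.4 The verifier misses the fork

Suppose that the cost $q$ is below the bound in Theorem 4. In particular, $q\le\alpha^{-3}$. Define the disjoint sets
$$S_j=\{w:\ s_T^{(j)}>1/2\text{ and }s_T^{(j')}\le1/2\text{ for all }j'\ne j\}.$$

Fix $j$, and condition on world $j$ and the honest run on $X_j$. This fixes all checks, while $(t,R)$ remains uniform. For a check $(i,w)$, the functions $f_i^{(j)}$ and $f_i^*$ coincide near $w$ unless one of four events occurs.

1. *$s_k^{(j')}\ge1/8$ for some $j'\ne j$ and $k>t$.* The vectors $a_k^{(j')}$ are independent of the run. By (F1), this has probability at most $mTe^{-d_0/128}\le mTe^{-r}$.

2. *$\tau\in[t-1,t+2]$, and record $i$ holds an unshared key of some $j'\ne j$.* The first condition has probability at most $4/T$. Given $(t,R)$, these holders in world $j'$ form a uniform $rh$-subset of a set of at least $n/2$ records. So the probability is at most $8mrh/(Tn)$.

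3. *$\|y_{j'}\|\ge\eta$ for some $j'\ne j$.* The range of $P_{j'}$ is uniform in the orthogonal complement of the common stage-$t$ keys, which has dimension at least $d_0/2$. Since $L\le d_0/2^{20}$, we have $\eta^2/2\ge12r/d_0$. Applying (F1) to both components of $y_{j'}$ bounds the probability by $3me^{-r}$.

4. *$v_t^{(j)}\ge1/4$ and $\|y_j\|^2\le2\eta^2$.* Fix $t$ with $v_t^{(j)}\ge1/4$. By (F3), at least $L/64$ stage-$t$ keys of world $j$ have inner product at least $1/(8\sqrt L)$ with $\pi(u_{t\bmod4})$. By (F2), $R$ contains at least $r/128$ of them, except with probability $e^{-r/512}\le\alpha^4$. When it does, $\|y_j\|^2\ge r/(2^{13}L)=4\eta^2$.

Indeed, outside events 1–3, the terms contributed by every other world vanish near $w$. Outside event 4, the gate term of world $j$ is unaffected near $w$ by the factor $\chi_j$.

Take a union bound over the $q$ checks, and also apply the bound on event 1 to the output. Events 1, 3 and 4 contribute $O(\alpha)$ in total, which is at most $1/12$ for small $c$. Event 2 contributes
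$$\frac{8mrhq}{Tn}=O\Big(\frac{q\,\alpha^2\ln(1/\alpha)}{c_1^4\min\{\sqrt d,1/\alpha\}}\Big)=O(c/c_1^4),$$
which is also at most $1/12$ for small $c$.

By Lemma 5, the run on $X_j$ therefore agrees with $X^*$ and outputs in $S_j$ with probability at least $2/3-1/6=1/2$. This holds for every $j$. Since $1/2>e/12+1/4$, it contradicts Lemma 2. □

## E Proof of Theorem 5

### E.1 Part 1

Let $L=\lfloor c_1\min\{d,\alpha^{-2}\}\rfloor\ge1$ for a small constant $c_1$, and let $h=\lceil2\alpha n/\sqrt L\rceil$. Then $h\le4\alpha n/\sqrt L$ and $Lh\le n/2$. A world consists of $L$ distinct random coordinates $e_1,\dots,e_L\in[d]$ and $L$ random disjoint holder sets of size $h$. Holders of $e_l$ have loss $-w_{e_l}$, and all other records have loss 0.

Call a coordinate *heavy* for $w\in\mathbb B$ if its value is at least $1/(4\sqrt L)$. At most $16L$ coordinates are heavy. An $\alpha$-accurate model has $\sum_lw_{e_l}\ge\sqrt L-\alpha n/h\ge\sqrt L/2$. By (F3), at least $L/16$ of the $e_l$ are then heavy.

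Choose $l$ uniformly, and form $m=300$ worlds that differ by independently resampling $e_l$ and its holders. In $X^*$, a record that holds $e_l^{(j)}$ in some world takes its loss from the first such world. All other records keep their common loss. Let $S_j$ contain the models in $\mathbb B$ for which $e_l^{(j)}$ is heavy and no $e_l^{(j')}$ with $j'\ne j$ is.

The honest run on $X_j$ is independent of $l$. If the cost is $q$, then:

- it makes $e_l^{(j)}$ heavy with probability at least $\frac23\cdot\frac1{16}=\frac1{24}$;
- it makes some other $e_l^{(j')}$ heavy with probability at most $16mL/(d-L)\le\frac1{96}$, for small $c_1$;
- it checks a holder of some other $e_l^{(j')}$ with probability at most $2qmh/n$.

If $2qmh/n\le1/96$, the run agrees with $X^*$ and outputs in $S_j$ with probability at least $1/48>e/300+1/100$. This contradicts Lemma 2. Hence $q=\Omega(n/h)=\Omega(\sqrt L/\alpha)$. □

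### E.2 Part 2

Let $C_1$ be a large constant. If $\sqrt d\le C_1\ln n/\alpha$, then Part 1 already gives the claim, so assume otherwise.

*The datasets.* Split $[n]$ into $K=\lceil\alpha^{-2}\rceil$ nearly equal blocks, and halve each block recursively down to single records. The resulting forest has at most $2n$ nodes, which we identify with subsets of $[n]$. Each record lies in at most $\ell=\lceil\log_2n\rceil+1$ nodes.

Let $\nu^2=400\alpha^2/d$ and $s^2=1/(16d\ell)$. Independently draw $\mu\sim\mathcal N(0,\nu^2I)$ and, for each node $v$, $\xi_v\sim\mathcal N(0,s^2I)$. Put
$$z_i=\mu+\sum_{v\ni i}\xi_v.$$
Record $i$ has loss $-\langle w,z_i\rangle$ if $\|z_i\|\le1$, and loss 0 otherwise. Let $w$ be the honest output on this dataset $X$, replaced by 0 if it is not in $\mathbb B$.

*Accuracy forces correlation.* Let $E$ be the event that some $\|z_i\|>1$. Since $\mathbb E\|z_i\|^2\le1/8$, Gaussian concentration gives $\Pr[E]\le ne^{-d}\le10^{-3}$. The mean $\bar z$ satisfies
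$$\mathbb E\|\bar z-\mu\|^2=ds^2\sum_v(|v|/n)^2\le2ds^2\ell/K\le\alpha^2.$$
Also $\mathbb E\|\bar z\|\ge18\alpha$ and $\mathbb E\|\bar z\|^2\le(21\alpha)^2$.

Outside $E$, accuracy with probability $2/3$ gives $\mathbb E[\langle w,\bar z\rangle\mid z_1,\dots,z_n]\ge\|\bar z\|/3-\alpha$. On $E$, we still have $\langle w,\bar z\rangle\ge-\|\bar z\|$. Consequently,
$$\mathbb E\langle w,\mu\rangle\ge\tfrac13\mathbb E\|\bar z\|-\alpha-\tfrac43\mathbb E[\|\bar z\|\mathbf 1_E]-\mathbb E\|\bar z-\mu\|\ge3\alpha.\tag5$$

*Splitting the correlation.* Call a node *unchecked* if none of its records is checked. Let $\mathcal C$ consist of the checked leaves and the maximal unchecked nodes. It partitions $[n]$, and $|\mathcal C|\le K+q\ell$.

In each coordinate, $(z_i)_i$ is Gaussian with the same invertible covariance $\Sigma$. Let $\psi_i=\sum_{i'}(\Sigma^{-1})_{ii'}z_{i'}$. Gaussian conditioning gives
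$$\mathbb E[\mu\mid z]=\nu^2\sum_i\psi_i,\qquad\mathbb E[\xi_v\mid z]=s^2\sum_{i\in v}\psi_i.$$
The pair $(w,\mathcal C)$ depends only on $z$ and independent coins. Since $\mathcal C$ is a partition,
$$\frac{\mathbb E\langle w,\mu\rangle}{\nu^2}=\frac1{s^2}\,\mathbb E\sum_{v\in\mathcal C}\langle w,\xi_v\rangle.\tag6$$

*Bounding each part.* Let $t=2\sqrt{\ln n}$. Let $A_v$ be the event that $v\in\mathcal C$ and $\langle w,\xi_v\rangle>st$. Let $X^v$ be $X$ with all losses in $v$ set to 0, so that $X^v$ is independent of $\xi_v$. Condition on all the Gaussians, and put $S=\{w'\in\mathbb B:\langle w',\xi_v\rangle>st\}$. The conditional probability of $A_v$ is at most $e^\varepsilon\Pr[\mathcal M(X^v)\in S]+\delta$, for one of two reasons:

- If $v$ is a leaf, apply (1) to the honest prover and the neighbors $X,X^v$.
- Otherwise $A_v$ implies that $v$ is unchecked, so the run agrees with $X^v$. Apply (1) to the true dataset $X^v$ and the prover that acts as if it were $X$.

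Averaging over $\xi_v$ gives $\Pr[A_v]\le e\cdot e^{-t^2/2}+\delta\le4/n^2$. We have $\mathbb E\|\xi_v\|\le s\sqrt d$ and $\operatorname{Var}\|\xi_v\|\le s^2$. By Cauchy–Schwarz, $\mathbb E[\|\xi_v\|\mathbf 1_{A_v}]\le4s\sqrt d/n^2+2s/n$. Summing over the nodes and using $n\ge\sqrt d$,
$$\mathbb E\sum_{v\in\mathcal C}\langle w,\xi_v\rangle\le st(K+q\ell)+12s.\tag7$$

Combining (5), (6) and (7) gives
$$t(K+q\ell)+12\ge\frac{3\alpha s}{\nu^2}=\frac{3\sqrt d}{1600\,\alpha\sqrt\ell}.$$
Since $\sqrt d>C_1\ln n/\alpha$, the quantity $tK+12$ is at most half of the right side when $C_1$ is large. Therefore $q=\Omega\big(\sqrt d/(\alpha t\ell^{3/2})\big)=\Omega\big(\sqrt d/(\alpha\ln^2n)\big)$. □
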